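# Observation Clustering in CVaR-based POMDPs: Exact Entropy Gaps and Non-myopic Performance Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Planning with entropy rewards is expensive, and a common remedy is to cluster future observations in groups of $K$. Under the expectation operator, the resulting error lies between $0$ and $\log K$. Nutov and Indelman state the same bounds for the Conditional Value at Risk (CVaR) over a single step. We show that this statement fails at every risk level $\alpha<1$, and we replace it with optimal bounds. For both tails of the entropy, we determine the exact worst-case error over all models with $N$ states, and over all models whose clustered beliefs have a given shape, such as Gaussian. The error grows as $(1-\alpha)\log N$ in the first case, and in proportion to $\sqrt d$ for Gaussians in dimension $d$. For continuous states, we also find the tightest bounds that any given clustered model permits. Over a horizon $L$, we prove that the risk-neutral bound $L\log K$ needs a correction of order only $\sqrt L$, with an optimal leading constant. Finally, a modified reward recovers the bound $L\log K$ without correction, for every coherent risk measure.

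## 1 Intro

An autonomous agent that gathers information must be prepared for the occasions on which its sensors reveal little. The partially observable Markov decision process (POMDP) [1] describes such an agent through its belief, and belief-dependent rewards such as entropy [2] let it plan to reduce uncertainty. These rewards are costly, since each future observation produces another belief to evaluate.

Simplification replaces part of the problem by a cheaper one and bounds the resulting error. Barenboim and Indelman [3] merged observations into clusters of size $K$ and evaluated one entropy per cluster. They proved that the expected entropy increases by an amount between $0$ and $\log K$. Finer bounds on this average are known for mixture distributions [4].

An average, however, says little about rare outcomes. Coherent risk measures [5], and CVaR [6] in particular, are designed for this purpose. Simplification under Value at Risk was studied in [7]. Pariente and Indelman [8,9] bound the CVaR value function through a discrepancy between the original and simplified distributions. Under clustering, the two distributions of the entropy can be distinct point masses, in which case that discrepancy is maximal. Their other recent work gives sampling guarantees for iterated and per-step CVaR [10,11].

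The closest work is that of Nutov and Indelman [12]. Their Theorem 2 asserts that the bounds of [3] remain valid when the expectation is replaced by CVaR, in the myopic setting.

In this work we show that one side of that assertion is false, whichever tail is used, and we determine what is true in its place. A risk ratio can favor some observations over others within a cluster. It then changes the cluster's belief as well as its probability, and we quantify this effect exactly.

Our contributions are: (a) bounds on the original CVaR that are optimal for each clustered model with continuous states (Theorem 1); (b) the exact worst-case gaps for every $K$ and $\alpha$, which is our main result (Theorem 2); (c) guarantees for all horizons and closed-loop policies, both for the standard abstraction (Theorem 3) and for a modified one that attains $\log K$ per step (Theorem 4).

## 2 Preliminaries and notations

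### 2.1 POMDP

Consider a POMDP $\langle\mathcal X,\mathcal A,\mathcal Z,T,Z,r,b_0\rangle$ with transition model $T$ and observation model $Z$. Beliefs are densities with respect to a $\sigma$-finite measure $\mu$, and $\mathcal H(b)=-\int b\log b\,d\mu$. Counting measure gives Shannon entropy and Lebesgue measure gives differential entropy. Logarithms are natural, $H_2$ is the binary entropy, and $D$ is the Kullback–Leibler divergence.

The finite set $\mathcal Z$ is partitioned into clusters $c$ of size $K\ge2$. The abstract observation model of [3,12] is
$$\bar Z(z|x)=\frac1K\sum_{z'\in c}Z(z'|x),\qquad z\in c.$$
Fix a belief and an action. Let $b_z$ be the posterior after $z$ under $Z$, and let $\bar b_c$ be the posterior under $\bar Z$. Both models give each cluster the same probability, and
$$\bar b_c=\sum_{z\in c}\mathbb P(z|c)\,b_z. \tag{1}$$
We write $h=\mathcal H(b_z)$ and $\bar h=\mathcal H(\bar b_c)$ for the two random entropies. Outcomes of probability zero contribute nothing to any sum. We assume $\int\bar b_c|\log\bar b_c|\,d\mu<\infty$, which makes all entropies below finite.

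We will often use the standard mixture inequality [13]. If $q=\sum_{j=1}^n\lambda_jq_j$, then
$$0\le\mathcal H(q)-\sum_j\lambda_j\mathcal H(q_j)\le-\sum_j\lambda_j\log\lambda_j\le\log n. \tag{2}$$
The middle inequality is an equality when the $q_j$ have disjoint supports.

This setting includes the particle estimator [14] used in [12]. Let $x_0^i$ be particles with positive weights $q^i$, let $x_1^i$ be their successors, and put $p^i=\sum_jT(x_1^i|x_0^j,a)q^j$. With posterior weights $q_z^i\propto Z(z|x_1^i)q^i$, the estimator is
$$\log\sum_iZ(z|x_1^i)q^i-\sum_iq_z^i\log\big(Z(z|x_1^i)p^i\big)=-\sum_iq_z^i\log\frac{q_z^i}{q^i/p^i}. \tag{3}$$
This is $\mathcal H$ for the measure $\mu(\{i\})=q^i/p^i$, which does not depend on the observation model.

In particular, place the particles two units apart on a line and let $T$ add noise uniform on $[-\frac12,\frac12]$. Then $p^i=q^i$, and (3) is Shannon entropy. Every one-step finite-state example below is therefore also an example for (3).

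### 2.2 Coherent Risk Measures and Conditional Value at Risk

The CVaR risk envelope is $\mathcal U_\alpha=\{\xi:0\le\xi\le1/\alpha,\ \mathbb E\xi=1\}$. The lower-tail and upper-tail values of an integrable variable $Y$ are
$$\mathrm{CVaR}_\alpha(Y)=\min_{\xi\in\mathcal U_\alpha}\mathbb E[\xi Y],\qquad \mathrm{CVaR}^+_\alpha(Y)=\max_{\xi\in\mathcal U_\alpha}\mathbb E[\xi Y]=-\mathrm{CVaR}_\alpha(-Y). \tag{4}$$
They satisfy [6]
$$\alpha\,\mathrm{CVaR}_\alpha(Y)=\max_t\{\alpha t-\mathbb E(t-Y)_+\},\qquad \alpha\,\mathrm{CVaR}^+_\alpha(Y)=\min_t\{\alpha t+\mathbb E(Y-t)_+\}, \tag{5}$$
with optima at an $\alpha$-quantile and a $(1-\alpha)$-quantile, respectively. Jensen's inequality under $\xi\mathbb P$ gives, for $\lambda>0$,
$$\mathrm{CVaR}^+_\alpha(Y)\le\lambda^{-1}\big(\log\mathbb Ee^{\lambda Y}+\log(1/\alpha)\big). \tag{6}$$
We denote by $\nu_\alpha$ the upper-tail value of a standard normal variable. It satisfies $\nu_\alpha\sim\sqrt{2\log(1/\alpha)}$ as $\alpha\to0$.

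## 3 Approach

Fix $0<\alpha<1$ and define the two gaps
$$\Delta_\alpha=\mathrm{CVaR}_\alpha(\bar h)-\mathrm{CVaR}_\alpha(h),\qquad \Delta_\alpha^+=\mathrm{CVaR}^+_\alpha(\bar h)-\mathrm{CVaR}^+_\alpha(h).$$
Theorem 2 of [12] states that $0\le\Delta_\alpha\le\log K$. A risk-averse agent with reward $-\mathcal H$ is concerned with $\Delta^+_\alpha$, so we treat both.

### 3.1 Risk Envelope of a Clustered POMDP

Neither gap is confined to $[0,\log K]$. Two examples, each with a single cluster and $K=2$, show this.

- Take three equally likely states and a sensor that reports whether the state is the first one. Then $\bar h=\log3$, while $h=0$ with probability $1/3$. Hence $\Delta_{1/3}=\log3>\log2$.
- Take two equally likely observations with posteriors $(1,0)$ and $(\frac12,\frac12)$. Then $\Delta^+_{1/2}=H_2(\frac14)-\log2<0$.

The first example also contradicts the envelope inclusion in [12, Lemma 2]. The risk ratio $(2,0)$ has mean $1$ under the abstract likelihood and mean $2/3$ under the original one.

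To describe how a risk ratio does act on a cluster, take weights $w:\mathcal Z\to[0,1]$ and define
$$\beta_c=\sum_{z\in c}w(z)\mathbb P(z|c),\quad q_c=\frac1{\beta_c}\sum_{z\in c}w(z)\mathbb P(z|c)b_z,\quad J_c=\sum_{z\in c}w(z)\mathbb P(z|c)\mathcal H(b_z).$$
Terms multiplied by $\beta_c=0$ are read as zero. When $w=\alpha\xi$ with $\xi\in\mathcal U_\alpha$, we have
$$\mathbb E\beta_c=\alpha,\qquad \mathbb EJ_c=\alpha\,\mathbb E[\xi h]. \tag{7}$$

**Lemma 1.** *We have $\beta_cq_c\le\bar b_c$. If at most $n$ observations in $c$ have positive weight, then*
$$\beta_c\big(\mathcal H(q_c)-\log n\big)\le J_c\le\beta_c\mathcal H(q_c).$$

*Proof.* The first claim follows from (1) and $w\le1$. The second is (2) applied to $q_c$. □

We therefore need the range of $\mathcal H(q)$ under the constraint $\beta q\le b$. Let $S=-\log b(X)$, with $X\sim b$, be the surprisal of $b$. Let $\zeta$ be an independent exponential variable of mean one. For $0<\beta\le1$, define
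$$\mathcal H^-_\beta(b)=\mathrm{CVaR}_\beta(S)+\log\beta,\qquad \mathcal H^+_\beta(b)=\mathrm{CVaR}^+_\beta(S+\zeta)-1+\log\beta. \tag{8}$$
Both $\beta\mathcal H^-_\beta$ and $\beta\mathcal H^+_\beta$ extend continuously to $[0,1]$, with value $0$ at $0$. The next proof uses truncation and water-filling, which are familiar from related entropy problems [15,16].

**Lemma 2.** *Every density $q$ with $\beta q\le b$ satisfies $\mathcal H^-_\beta(b)\le\mathcal H(q)\le\mathcal H^+_\beta(b)$. The upper bound is attained. If $\mu$ is non-atomic, the lower bound is attained by conditioning $b$ on a set of probability $\beta$ where $S$ is smallest. Moreover, $\beta\mathcal H^-_\beta$ is convex in $\beta$ and $\beta\mathcal H^+_\beta$ is concave.*

*Proof.* The bounds are immediate for $\beta=1$, so let $\beta<1$. The ratio $q/b$ belongs to $\mathcal U_\beta$ under $b$, and $-\log q\ge S+\log\beta$. Integrating against $q$ gives the lower bound. Both steps are equalities for the stated conditional density.

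For the upper bound, choose $s$ so that $q^*=\min(b,e^{-s})/\beta$ is a density. Then $-\log q^*=\log\beta+s+(S-s)_+$. Since $D(q\|q^*)\ge0$ and $q\le b/\beta$,
$$\mathcal H(q)\le\log\beta+s+\beta^{-1}\mathbb E(S-s)_+,$$
with equality for $q=q^*$. Integrating over $\zeta$ gives
$$\mathbb P(S+\zeta>s)=\mathbb E\min(1,e^{S-s})=\beta,\qquad \mathbb E(S+\zeta-s)_+=\mathbb E(S-s)_++\beta.$$
By (5), the upper bound just obtained equals $\mathcal H^+_\beta(b)$.

Convexity follows from (5) and the convexity of $\beta\log\beta$. For concavity, take maximizers $q_1,q_2$ at levels $\beta_1,\beta_2$. Any convex combination of $\beta_1q_1$ and $\beta_2q_2$ is still dominated by $b$. Normalize it and apply the first inequality of (2). □

### 3.2 Tightest Bounds from a Given Abstract Model

The following two quantities depend only on the abstract model. First,
$$A_\alpha=\frac1\alpha\min\ \mathbb E\Big[(1-\theta_c)\,p_c\mathcal H^-_{p_c}(\bar b_c)+\theta_c\big(\mathcal H(\bar b_c)-H_2(p_c)\big)-p_c\log(K-1)\Big], \tag{9}$$
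where the minimum is over $p_c,\theta_c\in[0,1]$ with $\mathbb E[p_c+\theta_c(1-p_c)]=\alpha$. Second,
$$B_\alpha=\frac1\alpha\max\Big\{\mathbb E\big[\beta_c\mathcal H^+_{\beta_c}(\bar b_c)\big]:\ \beta_c\in[0,1],\ \mathbb E\beta_c=\alpha\Big\}. \tag{10}$$
As in the CVaR decomposition of Pflug and Pichler [17], each cluster receives its own risk level.

**Theorem 1.** *For every reference measure $\mu$, and in particular for the estimator (3),*
$$A_\alpha\le\mathrm{CVaR}_\alpha(h)\le\mathrm{CVaR}_\alpha(\bar h),\qquad \mathrm{CVaR}^+_\alpha(\bar h)-\log K\le\mathrm{CVaR}^+_\alpha(h)\le B_\alpha.$$
*If $\mu$ is non-atomic, then for every belief, action and abstract model $\bar Z$, each of the four bounds is attained by some observation model whose abstraction is $\bar Z$.*

The proof is in Appendix A.1.

### 3.3 Exact Worst-Case Gaps

We now identify the constants that replace $0$ and $\log K$. For a function $\Phi$, put
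$$\Lambda_\alpha[\Phi]=\log K+\frac{1-\alpha}{\alpha}\sup_{0<\beta\le\alpha}\frac{\beta}{1-\beta}\big(\Phi(\beta)-\log K\big). \tag{11}$$
For $N\ge K$ states, define
$$g(u)=H_2(u)+u\log(K-1)+(1-u)\log(N-K+1),$$
$$\Phi_N(\beta)=g\Big(\max\Big\{\beta,\frac{K-1}N\Big\}\Big),\qquad F(u)=H_2(u)+u\log(N-1).$$
The functions $F$ and $g$ are those of Fano's inequality and its list-decoding form [18]. For a density $f$ on $\mathbb R^d$ with $\int f|\log f|<\infty$, define
$$\Phi_f(\beta)=\log(K-1)+\mathcal H(f)-\mathcal H^-_\beta(f).$$

**Theorem 2.** *Let $K\ge2$ and $0<\alpha<1$, and allow any number of clusters.*

*(a) For Shannon entropy on $N\ge K$ states,*
$$0\le\Delta_\alpha\le\Lambda_\alpha[\Phi_N],\qquad -\max_{0\le u\le1}\big(F(u)-F(\alpha u)\big)\le\Delta^+_\alpha\le\log K.$$
*If $\alpha\le1-1/K$, then $\Lambda_\alpha[\Phi_N]=\Phi_N(\alpha)$.*

*(b) For differential entropy, if every abstract belief is an invertible affine image of $f$,*
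$$0\le\Delta_\alpha\le\Lambda_\alpha[\Phi_f],\qquad \mathcal H(f)-\mathcal H^+_\alpha(f)\le\Delta^+_\alpha\le\log K.$$

*Each of the eight bounds is attained within its class, for every choice of the parameters.*

The proof is in Appendix A.2.

Since $\Phi_N(\beta)=\log N$ for small $\beta$, we have $\Lambda_\alpha[\Phi_N]>\log K$ whenever $N>K$. Thus the bound $\Delta_\alpha\le\log K$ holds for all $N$-state models exactly when $N\le K$, where it is trivial. For example, with $N=1024$, $K=2$ and $\alpha=0.1$, the worst gap is about $9.47$ bits, against the one bit stated in [12].

For fixed $K$ and $\alpha$, both new constants in (a) have magnitude $(1-\alpha)\log N+O(1)$. This is because $\Phi_N(u)=(1-u)\log N+O(1)$ and $F(u)=u\log N+O(1)$, uniformly in $u$.

In (b), the quantity $\frac\beta{1-\beta}\big(\mathbb ES-\mathrm{CVaR}_\beta(S)\big)=\mathrm{CVaR}^+_{1-\beta}(S)-\mathbb ES$ is nondecreasing in $\beta$. Hence $\Lambda_\alpha[\Phi_f]=\mathbb ES-\mathrm{CVaR}_\alpha(S)+O(1)$, uniformly in $f$. For Gaussian beliefs, $S$ is a constant plus $\chi^2_d/2$, so both new constants have magnitude $(\nu_\alpha+o(1))\sqrt{d/2}$ as $d\to\infty$.

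### 3.4 Non-myopic Guarantees

We follow the convention of [3]: beliefs evolve under the original model, and clustering is used to evaluate the reward. At step $t$, the entropies $h_t$ and $\bar h_t$ are formed as above from $b_{t-1}$ and $a_{t-1}$. Both the action and the partition may be arbitrary functions of the history.

For $\omega\in\{-1,1\}$ and any further history-dependent rewards $r_t$, let
$$G=\sum_{t=1}^L(r_t+\omega h_t),\qquad \bar G=\sum_{t=1}^L(r_t+\omega\bar h_t).$$
The values of a policy $\pi$ are $V^\pi=\mathrm{CVaR}_\alpha(G)$ and $\bar V^\pi=\mathrm{CVaR}_\alpha(\bar G)$. The next theorem shows that the excess found in Theorem 2 accumulates only as the square root of the horizon.

**Theorem 3.** *Let $\ell=\log(1/\alpha)$, and set*

- *$\varepsilon=\sqrt{L\ell/2}\,\log N$ for Shannon entropy on $N$ states;*
- *$\varepsilon=\sqrt{2dL\ell}+\ell$ for differential entropy on $\mathbb R^d$, when all abstract beliefs are log-concave.*

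*Then every policy satisfies*
$$-\varepsilon\le\omega(\bar V^\pi-V^\pi)\le L\log K+\varepsilon. \tag{12}$$
*A policy maximizing $\bar V$ is therefore within $L\log K+2\varepsilon$ of optimal for $V$. In either case, and for either sign $\omega$, the statement (12) becomes false if $\varepsilon$ is multiplied by an absolute constant smaller than one.*

The proof is in Appendix A.3.

By Theorem 1, an improvement on the interval given there requires information beyond the abstract model. One linear statistic per observation is enough to recover the width $\log K$. We use Shtarkov's normalized maximum likelihood density from universal coding [19]:
$$\kappa_c=\int\max_{z\in c}b_z\,d\mu,\qquad \tilde b_c=\frac{\max_{z\in c}b_z}{\kappa_c},\qquad \tilde h=-\int b_z\log\tilde b_c\,d\mu.$$
The maxima are over observations of positive probability. We have $1\le\kappa_c\le K$, and $\kappa_c=K$ only if the $K$ posteriors have disjoint supports.

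Only one log-density is needed per cluster, and $\tilde h$ is the posterior mean of the state-dependent reward $-\log\tilde b_c(x)$. Let $\tilde G$ be the return with $\tilde h_t$ in place of $h_t$. Let $\kappa$ be the supremum of $\kappa_c$ over all reachable clusters.

**Theorem 4.** *Let $\phi$ be monotone and satisfy $\phi(Y+a)=\phi(Y)+a$ for constants $a$. This includes every coherent risk measure, Value at Risk and iterated CVaR. For every reference measure, horizon and policy,*
$$0\le\omega\big(\phi(\tilde G)-\phi(G)\big)\le L\log\kappa\le L\log K.$$
*A policy maximizing $\phi(\tilde G)$ is within $L\log\kappa$ of optimal for $\phi(G)$.*

*Proof.* Since $b_z\le\kappa_c\tilde b_c$, we have Shtarkov's bound $0\le\tilde h-h=D(b_z\|\tilde b_c)\le\log\kappa_c$ for every observation. Hence $0\le\omega(\tilde G-G)\le L\log\kappa$ on every trajectory, and the two properties of $\phi$ give the displayed inequalities. The errors of all policies lie in one interval of length $L\log\kappa$, which proves the last claim. □

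## 4 Conclusion

We determined the exact effect of observation clustering on the CVaR of posterior entropy. In each tail, one of the two risk-neutral bounds survives. The other must be replaced by a constant that depends on the risk level and on the state space, because risk ratios reshape the belief inside a cluster.

For finite-state and log-concave models, the additional error over $L$ steps is of order $\sqrt L$. A cross-entropy reward removes it for all coherent risk measures. Our non-myopic results simplify reward evaluation while keeping the original belief updates. Sharp guarantees for planners that also propagate abstract beliefs, and an empirical study of running time, are left for future work.

## A Appendix

### A.1 Proof of Theorem 1

**The bounds.** By (2),
$$\bar h-\log K\le\mathbb E[h\mid c]\le\bar h.$$
Optimal risk ratios for $\bar h$ can be chosen as functions of $c$. Using them for $h$ in (4) gives $\mathrm{CVaR}_\alpha(h)\le\mathrm{CVaR}_\alpha(\bar h)$ and $\mathrm{CVaR}^+_\alpha(h)\ge\mathrm{CVaR}^+_\alpha(\bar h)-\log K$.

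Lemmas 1 and 2 give $J_c\le\beta_c\mathcal H^+_{\beta_c}(\bar b_c)$. With (7), this yields $\mathrm{CVaR}^+_\alpha(h)\le B_\alpha$.

For the remaining bound, obtain a minimizer $w=\alpha\xi$ for $h$ by selecting observations in increasing order of entropy. At most one weight lies strictly between $0$ and $1$.

Fix a cluster. Write $P_j$, $h_j$ and $w_j$ for its conditional probabilities, entropies and weights, numbered so that $\theta=w_K$ is the smallest weight. If $\theta>0$, then $w_j=1$ for all $j<K$. Put $p=\sum_{j<K}w_jP_j$. Whether or not $\theta=0$,
$$\beta_c=p+\theta(1-p),\qquad J_c=(1-\theta)\sum_{j<K}w_jP_jh_j+\theta\sum_{j\le K}P_jh_j. \tag{13}$$
Lemmas 1 and 2, with the last weight set to zero, give
$$\sum_{j<K}w_jP_jh_j\ge p\big(\mathcal H^-_p(\bar b_c)-\log(K-1)\big). \tag{14}$$
If $\theta>0$, then $P_K=1-p$, so (2) gives
$$\sum_{j\le K}P_jh_j\ge\mathcal H(\bar b_c)-H_2(p)-p\log(K-1). \tag{15}$$
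Substituting into (13) and averaging over clusters proves $\mathrm{CVaR}_\alpha(h)\ge A_\alpha$.

**Attainment.** We may draw the cluster from the abstract model and then choose an observation within it by any state-dependent rule. This preserves $\bar Z$. We give one rule for each bound.

1. Choose the observation uniformly. Then $h=\bar h$.
2. By Lyapunov's theorem, the range of a finite-dimensional non-atomic vector measure is convex. Applying it repeatedly, partition $\mathcal X$ into $K$ cells with equal integrals of $\bar b_c$ and equal integrals of $\bar b_c\log\bar b_c$. Report the cell. Then $h=\bar h-\log K$.
3. Take a maximizer $(\beta_c)$ of (10) and the densities $q_c^*$ of Lemma 2. Report the first observation with probability $\beta_cq_c^*(x)/\bar b_c(x)$, and the second otherwise. Weight one on the first observation of each cluster, and zero elsewhere, gives $\mathbb EJ_c=\alpha B_\alpha$.
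4. Take a minimizer $(p_c,\theta_c)$ of (9). Split a set of probability $p_c$ where the surprisal of $\bar b_c$ is smallest into $K-1$ equally likely cells. Use its complement as the last cell, and report the cell. With weights $(1,\dots,1,\theta_c)$, both (14) and (15) are equalities, so $\mathbb EJ_c=\alpha A_\alpha$.

In the last two cases the weights have mean $\alpha$. They define admissible risk ratios, so the corresponding bounds hold with equality. □

### A.2 Proof of Theorem 2

The inequalities $\Delta_\alpha\ge0$ and $\Delta_\alpha^+\le\log K$ follow from Theorem 1, as does their attainment in (b). In (a), the first is attained by an uninformative sensor. The second is attained by revealing a state that is uniform on $K$ points.

We record three facts for the other bounds.

- Any joint law of state and observation arises from some belief and sensor.
- An invertible affine map shifts the surprisal by a constant, so it preserves $\mathcal H^\pm_\beta-\mathcal H$.
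- The function $g$ is concave, with maximum $\log N$ at $(K-1)/N$. Hence $\Phi_N(\beta)=\max_{u\ge\beta}g(u)$ is concave.

**Upper bound on $\Delta_\alpha$.** Let $\Phi$ denote $\Phi_N$ or $\Phi_f$. Take minimizing weights for $h$ with at most one fractional value $\theta$.

Replace the cluster containing that value by two copies, whose likelihoods are multiplied by $\theta$ and $1-\theta$. Give the fractional observation weight one in the first copy and zero in the second, and keep the other weights. This preserves the class of models, the laws of $h$ and $\bar h$, and both sides of (7). We may therefore assume that all weights are $0$ or $1$.

Call a cluster *full* if all $K$ weights equal one, and *partial* otherwise. Let $\gamma$ be the probability of the partial clusters, and let $\beta$ be the conditional mean of $\beta_c$ on them. Then $1-\gamma+\gamma\beta=\alpha$, so
$$0\le\beta\le\alpha,\qquad\gamma=\frac{1-\alpha}{1-\beta}. \tag{16}$$
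Let $t$ attain the first formula of (5) for $\bar h$. By (7),
$$\alpha\Delta_\alpha=\mathbb ER_c,\qquad R_c=\beta_ct-(t-\bar h)_+-J_c.$$
Always $R_c\le\beta_c\bar h-J_c$. On a full cluster, (2) therefore gives $R_c\le\log K$.

For partial clusters, we find a single concave function $\psi$ on $[0,1]$ such that
$$R_c\le\psi(\beta_c),\qquad\psi(u)\le u\Phi(u). \tag{17}$$
In case (b), Lemmas 1 and 2 with $n=K-1$ show that $\psi(u)=u\Phi_f(u)$ works.

In case (a), we first prove
$$\bar h-J_c\le\Phi_N(\beta_c). \tag{18}$$
Write $\bar b_c=\sum_jP_jb_j+\rho$, where the sum runs over the at most $K-1$ observations of weight one. Hold the $P_j$ and the nonnegative vector $\rho$ fixed. The expression
$$\mathcal H(\bar b_c)-\sum_jP_j\mathcal H(b_j)=\sum_jP_jD(b_j\|\bar b_c)-\sum_x\rho(x)\log\bar b_c(x)$$
is convex in the tuple $(b_j)$, because $D$ is jointly convex and $\bar b_c$ is affine in that tuple. Its maximum is thus attained when all $b_j$ are point masses.

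For such a tuple, the subtracted entropies vanish, and the mixture gives mass $u\ge\beta_c$ to some set of $K-1$ states. Its entropy is then at most $g(u)\le\Phi_N(\beta_c)$. This proves (18).

Since also $J_c\ge0$, we obtain $(t-\bar h)_++J_c\ge(t-\Phi_N(\beta_c))_+$. Take
$$\psi(u)=ut-\big(t-\Phi_N(u)\big)_+.$$
This function is concave because $\Phi_N$ is. It satisfies (17), since $y_+\ge uy$ for $u\in[0,1]$.

In both cases, Jensen's inequality on the partial clusters, followed by (16), gives
$$\alpha\Delta_\alpha\le(1-\gamma)\log K+\gamma\beta\Phi(\beta)=\alpha\log K+\frac{(1-\alpha)\beta}{1-\beta}\big(\Phi(\beta)-\log K\big). \tag{19}$$
The last term tends to zero as $\beta\to0$, so the case $\beta=0$ is also covered by the supremum in (11). Hence $\Delta_\alpha\le\Lambda_\alpha[\Phi]$.

**Attainment.** The function maximized in (11) is continuous, tends to zero at zero, and is nonnegative near zero. It therefore has a maximizer $\beta\in(0,\alpha]$ with $\Phi(\beta)\ge\log K$. Define $\gamma$ by (16), and use two clusters of probabilities $1-\gamma$ and $\gamma$.

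In case (a), the first cluster reveals a state that is uniform on $K$ points. In the second cluster, the abstract belief spreads mass $\max\{\beta,(K-1)/N\}$ evenly over $K-1$ states, and the remaining mass evenly over the others. Its entropy is $\Phi_N(\beta)$. Each of those $K-1$ states is revealed by its own observation, of conditional probability $\beta/(K-1)$. The last observation takes all remaining mass.

Then $h=0$ with probability at least $1-\gamma+\gamma\beta=\alpha$, so $\mathrm{CVaR}_\alpha(h)=0$. Since $\Phi_N(\beta)\ge\log K$,
$$\alpha\,\mathrm{CVaR}_\alpha(\bar h)=(1-\gamma)\log K+\gamma\beta\Phi_N(\beta).$$
This is equality in (19).

In case (b), give both clusters the belief $f$, so that $\bar h=\mathcal H(f)$. The first cluster reports one of $K$ equally likely cells. The second uses rule 4 of Appendix A.1 with $p=\beta$ and $\theta=0$. With weight one throughout the first cluster,
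$$\alpha\,\mathrm{CVaR}_\alpha(h)\le(1-\gamma)\big(\mathcal H(f)-\log K\big)+\gamma\beta\big(\mathcal H(f)-\Phi_f(\beta)\big).$$
This again forces equality in (19).

**The case $\alpha\le1-1/K$.** The ratio $(\Phi_N(\beta)-\log K)/(1-\beta)$ equals $\log(N/K)/(1-\beta)$ for $\beta\le(K-1)/N$. For larger $\beta$, its derivative is
$$\frac1{(1-\beta)^2}\log\frac{K-1}{K\beta}.$$
The ratio is thus nonnegative and nondecreasing on $(0,1-1/K]$, and so is its product with $\beta$. The supremum in (11) is attained at $\beta=\alpha$, which gives $\Lambda_\alpha[\Phi_N]=\Phi_N(\alpha)$.

**Lower bound on $\Delta^+_\alpha$ in case (a).** For $u\ge0$, put $\hat F(u)=F(\min\{u,1-1/N\})$. This function is bounded, concave and nondecreasing, and it dominates $F$ on $[0,1]$.

Let $t\in[0,\log N]$ attain the second formula of (5) for $\bar h$. Write $t=F(\tau)$ with $0\le\tau\le1-1/N$. We claim that whenever $\beta q\le b$ and $0<\beta\le1$,
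$$\beta\mathcal H(q)\le\beta\hat F(\tau/\beta)+\big(\mathcal H(b)-t\big)_+. \tag{20}$$

The belief $b$ is a convex combination of the beliefs $\beta q+(1-\beta)\delta_x$, where $\delta_x$ is the point mass at $x$. By concavity, one of these has entropy at most $\mathcal H(b)$. For that $x$, put $u=\beta(1-q(x))$. Let $y\le\log(N-1)$ be the entropy of $q$ conditioned on the other states, with $y=0$ if $u=0$. Then
$$\beta\mathcal H(q)=\beta H_2(u/\beta)+uy,\qquad\mathcal H(b)\ge H_2(u)+uy.$$
If $u\le\tau$, then $\mathcal H(q)\le F(u/\beta)\le\hat F(\tau/\beta)$, and (20) follows.

Suppose instead that $u>\tau$. The function $v\mapsto\beta H_2(v/\beta)-H_2(v)$ is nonincreasing on $[0,\beta]$, because $H_2'$ decreases. Hence
$$\beta\mathcal H(q)-\mathcal H(b)\le\beta H_2(\tau/\beta)-H_2(\tau)=\beta F(\tau/\beta)-t,$$
and (20) follows again.

The function $\beta\mapsto\beta\hat F(\tau/\beta)$, extended by zero at zero, is concave as the perspective of a concave function. Take maximizing weights for $h$. Lemma 1, (20) and Jensen's inequality give
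$$\alpha\,\mathrm{CVaR}^+_\alpha(h)\le\alpha\hat F(\tau/\alpha)+\mathbb E(\bar h-t)_+=\alpha\big(\hat F(\tau/\alpha)-F(\tau)\big)+\alpha\,\mathrm{CVaR}^+_\alpha(\bar h).$$
Put $v=\min\{\tau/\alpha,1-1/N\}$. Then $\alpha v\le\tau\le1-1/N$, so $F(\alpha v)\le F(\tau)$. Therefore $-\Delta^+_\alpha\le F(v)-F(\alpha v)$.

For attainment, fix any $u\in[0,1]$ and use a single cluster. One observation has probability $\alpha$ and posterior $(1-u,\frac u{N-1},\dots,\frac u{N-1})$. All others have posterior $\delta_1$. Then $\mathrm{CVaR}^+_\alpha(h)=F(u)$ and $\bar h=F(\alpha u)$.

**Lower bound on $\Delta^+_\alpha$ in case (b).** By Lemma 2, the function $\eta(\beta)=\beta\big(\mathcal H^+_\beta(f)-\mathcal H(f)\big)$ is concave. For every $(\beta_c)$ feasible in (10),
$$\mathbb E\big[\beta_c\mathcal H^+_{\beta_c}(\bar b_c)\big]=\mathbb E[\beta_c\bar h]+\mathbb E\,\eta(\beta_c)\le\alpha\,\mathrm{CVaR}^+_\alpha(\bar h)+\eta(\alpha).$$
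Theorem 1 now gives the bound. For a single cluster with belief $f$, we have $B_\alpha=\mathcal H^+_\alpha(f)$, so Theorem 1 also gives attainment. □

### A.3 Proof of Theorem 3

Put $W=\sum_t(\bar h_t-h_t)$. For any $Y$, definition (4) implies
$$\mathrm{CVaR}_\alpha(W)\le\mathrm{CVaR}_\alpha(Y+W)-\mathrm{CVaR}_\alpha(Y)\le\mathrm{CVaR}^+_\alpha(W).$$
Take $Y=G$ if $\omega=1$, and $Y=\bar G$ if $\omega=-1$. The middle term is then $\omega(\bar V^\pi-V^\pi)$.

In each case below, we write $\bar h_t-h_t=\delta_t-m_t$ with $\delta_t\ge0$, and set $M=\sum_tm_t$. Monotonicity and subadditivity of $\mathrm{CVaR}^+_\alpha$ give
$$-\mathrm{CVaR}^+_\alpha(M)\le\omega(\bar V^\pi-V^\pi)\le\mathrm{CVaR}^+_\alpha\Big(\sum_t\delta_t\Big)+\mathrm{CVaR}^+_\alpha(-M). \tag{21}$$
Let $\mathbb E_t$ and $\mathbb P_t$ denote conditioning on the history before $z_t$ and on the cluster $c_t$.

**Finite state spaces.** Take $m_t=h_t-\mathbb E_th_t$ and $\delta_t=\bar h_t-\mathbb E_th_t$. By (2), $0\le\delta_t\le\log K$.

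Since $h_t\in[0,\log N]$, Hoeffding's lemma gives $\log\mathbb E_te^{\lambda m_t}\le\lambda^2(\log N)^2/8$ for all real $\lambda$. Iterating conditional expectations and applying (6),
$$\mathrm{CVaR}^+_\alpha(\pm M)\le\inf_{\lambda>0}\Big(\frac{L\lambda(\log N)^2}8+\frac\ell\lambda\Big)=\sqrt{L\ell/2}\,\log N.$$
With (21), this proves (12).

**Log-concave abstract beliefs.** Take
$$\delta_t=D(b_t\|\bar b_{c_t}),\qquad m_t=-\int b_t\log\bar b_{c_t}-\bar h_t.$$
By (1), $\delta_t\le-\log\mathbb P_t(z_t)$, so $\mathbb E_te^{\delta_t}\le K$. Iterating and applying (6) with $\lambda=1$ gives
$$\mathrm{CVaR}^+_\alpha\Big(\sum_t\delta_t\Big)\le L\log K+\ell.$$

Fradelizi, Madiman and Wang [20, Theorem 4.1] proved that the surprisal $S$ of any log-concave density on $\mathbb R^d$ satisfies
$$\log\mathbb Ee^{\lambda(S-\mathbb ES)}\le d\big(-\lambda-\log(1-\lambda)\big),\qquad\lambda<1.$$
Under $\mathbb P_t$, the variable $m_t$ is the conditional mean, given $z_t$, of the centered surprisal of $\bar b_{c_t}$. By Jensen's inequality, $\log\mathbb E_te^{\lambda m_t}$ obeys the same bound.

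The right side is at most $d\lambda^2/2$ for $\lambda<0$, and at most $d\lambda^2/(2(1-\lambda))$ for $0<\lambda<1$. Iterating and applying (6),
$$\mathrm{CVaR}^+_\alpha(-M)\le\sqrt{2dL\ell},\qquad\mathrm{CVaR}^+_\alpha(M)\le\inf_{0<\lambda<1}\Big(\frac{dL\lambda}{2(1-\lambda)}+\frac\ell\lambda\Big)=\sqrt{2dL\ell}+\ell.$$
Substitution into (21) proves (12).

In both cases, the errors of all policies lie in one interval of length $L\log K+2\varepsilon$. This gives the guarantee for a policy maximizing $\bar V$.

**Optimality of the constants.** Redraw the state independently from a fixed law at every step. Use one cluster, and let the sensor report one of $K$ equally likely cells. Then $\bar h_t$ is constant. By (2), the variables $\bar h_t-h_t$ are i.i.d. with mean $\log K$. Denote their variance by $\sigma^2$.

Take $r_t=0$ if $\omega=1$, and $r_t=h_t$ if $\omega=-1$. In both cases,
$$\omega(\bar V^\pi-V^\pi)=\mathrm{CVaR}^+_\alpha(W)=L\log K+(\nu_\alpha+o(1))\,\sigma\sqrt L\qquad(L\to\infty).$$
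The last equality follows from the central limit theorem. The normalized sums have bounded second moments, so their tail means converge as well.

For $N$ states, take $K=2$. Let one cell be a single state, and let the law be uniform within the other cell. Then $\sigma=\frac12\log(N-1)$.

For log-concave beliefs, take the density $e^{-\sum_ix_i}$ on the positive orthant, whose surprisal $S=\sum_iX_i$ has variance $d$. Let the cells be the $K$ quantile intervals of $S$. Then $h_t=\mathbb E[S\mid z_t]-\log K$. By martingale convergence in $L^2$, $\sigma^2\to d$ as $K\to\infty$ through powers of two.

Now let $L\to\infty$, then $N\to\infty$ or $K\to\infty$ respectively, and finally $\alpha\to0$. Since $\nu_\alpha\sim\sqrt{2\ell}$, the excess over $L\log K$, divided by $\varepsilon$, tends to one in both cases. □
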